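# A Short Proof of Millar's Asymptotic Minimax Theorem for the Sample Distribution Function

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\mathscr C$ be a class of continuous distribution functions with a radial cluster point, and let the loss be subconvex. Millar (1979) showed that the sample distribution function is asymptotically minimax in $\mathscr C$, provided its maximum risk tends to the expected loss of the Brownian bridge. A short proof is given under the same hypotheses. It consists of Anderson's inequality in finitely many dimensions, one second moment computation, and Fatou's lemma. It needs no limit experiments, abstract Wiener spaces, contiguity or central limit theorem.

## 1. Introduction

Dvoretzky, Kiefer and Wolfowitz ([3], 1956) established the asymptotic minimax property of the sample distribution function (df) when the unknown df may be any continuous one. Kiefer and Wolfowitz ([9], 1976) showed that the property survives when the df is known to be concave. Millar ([11], 1979, Proposition 5.1) found a common explanation, which also settled the case of decreasing failure rate. It is enough that the class contain a *radial cluster point*, that is, a df which can be perturbed within the class in a dense set of directions. His theorem allows any subconvex loss for which the risk of the sample df has its natural limit. That limit is a hypothesis, so the content of the theorem is a matching lower bound for all other estimators.

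Millar obtains the bound by showing that the local experiments converge to a Gaussian shift on an abstract Wiener space. He carries the risk to the limit with the Hájek–Le Cam theorem, proved from a minimax theorem and the compactness of the set of generalized procedures. He then solves the limit problem by approximating the loss with functions of finitely many linear functionals. The later treatment in [12, Sect. 3.11] retains this last approximation, and uses Le Cam's third lemma and weak limits of estimators. The van Trees inequality gives elementary proofs for quadratic loss [5, 6], but these do not cover general subconvex loss.

Closest to the present paper are the direct Bayesian proofs for finite dimensional models: see Hájek [7], Ibragimov and Has'minskii [8, Sect. II.12], and especially Le Cam and Yang [10, Chap. 6], with the exposition in [2]. They start from local asymptotic normality and approximate an integrated likelihood or a posterior distribution. They also place a continuous prior on the model. A class with a radial cluster point may be countable, so a further approximation is needed before they apply to it.

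The proof below shortens that route in two ways. First, Anderson's inequality is written as the nonnegativity of an integral which involves neither $\mathscr C$ nor the law of the data (Sect. 3). After one truncation the integrand is bounded, and Fatou's lemma lets us pass to the limit in each direction separately. No posterior has to be approximated, and the members of $\mathscr C$ used in the different directions need not be chosen uniformly or even measurably. Second, a single identity for second moments (Sect. 4) replaces the expansion of the log likelihood, contiguity, and the passage from a dense set of directions to all directions. The two facts are combined in Sect. 5. An appendix treats the variants mentioned in [11].

*Acknowledgements.* The theorem is Millar's, and the ingredients are classical; the contribution here is the shorter argument that joins them. Diffuse priors, the use of Anderson's inequality [1] and the truncated exponential form of the likelihood come from Hájek and Le Cam [7, 10]. The division of the line into cells goes back to [3]. The products of Sect. 4 are familiar as generating functions of symmetric statistics; see Dynkin and Mandelbaum [4].

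## 2. Decision Theoretic Preliminaries

This section fixes the decision problem and reduces it to well behaved losses.

Let $C$ be the space of bounded continuous functions on the line, with supremum norm $\|\cdot\|$. Let $D\subset C$ be the set of continuous df's. A function $l:C\to[0,\infty]$ is *subconvex* if each set $\{l\le a\}$ is closed, convex and symmetric. A *procedure* based on $n$ observations is a Markov kernel $b$ from $R^n$ to $D$. Its risk at $F\in D$, and the minimax risk of a class $\mathscr C\subset D$, are

$$(2.1)\quad \rho_n(F,b)=\iint l\big(n^{1/2}(y-F)\big)\,b(x,dy)\,F^n(dx),\qquad R_n=\inf_b\,\sup_{F\in\mathscr C}\rho_n(F,b).$$

Here $F^n$ is the law of $n$ independent observations from $F$.

A version of the next fact is stated without proof in [11, Sect. 3]. The formula used for it is the inf-max convolution of quasiconvex analysis.

**Proposition 2.1.** *Every subconvex $l$ is the pointwise limit of an increasing sequence of bounded, Lipschitz, subconvex functions.*

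*Proof.* Put

$$l_m(x)=m\wedge\inf_{z\in C}\max\{l(z),\,m\|x-z\|\}.$$

This function is $m$-Lipschitz, increases with $m$, and is at most $l$. For $0<a\le m$ the set

$$\{l_m<a\}=\{l<a\}+\{w:\|w\|<a/m\}$$

is convex and symmetric, so $l_m$ is subconvex. If $a<l(x)$, then $l>a$ on a ball of some radius $\delta>0$ about $x$, whence $l_m(x)\ge\min\{m,a,m\delta\}$. Thus $l_m\uparrow l$. QED

## 3. A Gaussian Inequality

This section contains the only use of convexity in the lower bound.

Fix a continuous df $F_0$. Let $H$ be the space of $h\in L^2(F_0)$ with $\int h\,dF_0=0$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Define $\tau:H\to C$ by

$$\tau h(t)=\int_{-\infty}^t h\,dF_0,\qquad\text{so that}\qquad \|\tau h\|\le|h|.$$

Let $W^0$ be the Brownian bridge on $[0,1]$, and put $W=W^0\circ F_0$.

For $k\ge2$, the cells $I_j=\{t:(j-1)/k<F_0(t)\le j/k\}$, $1\le j\le k$, each have probability $1/k$. Let $V_k$ be the $(k-1)$-dimensional space of those $h\in H$ which are constant on each cell. Let $Z$ be a standard normal vector in $V_k$, and let $\pi_k$ be the law of $k^{1/2}Z$.

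We use Anderson's inequality [1] in the following form. *If $U$ is a centred Gaussian vector in a finite dimensional linear space, and $l$ is bounded, continuous and subconvex on that space, then for every point $z$ of the space*

$$(3.1)\quad E\,l(z+U)\ge E\,l(U).$$

(For nonsingular $U$ this is the inequality $P(z+U\in A)\le P(U\in A)$ for convex symmetric $A$, integrated over the sets $A=\{l\le a\}$. For singular $U$, add a vanishing multiple of an independent standard normal vector.)

**Proposition 3.1.** *Let $l$ be bounded, continuous and subconvex on $C$. Put $\sigma^2=k/(k+1)$ and $r_k=E\,l(\sigma\tau Z)$. Then for all $z\in C$ and $s\in V_k$,*

$$(3.2)\quad \int\big[l(z-\tau h)-r_k\big]\exp\{\langle s,h\rangle-\tfrac12|h|^2\}\,\pi_k(dh)\ge0 .$$

*Moreover $r_k\to E\,l(W)$ as $k\to\infty$.*

*Proof.* Completing the square shows that the measure $\exp\{\langle s,h\rangle-\frac12|h|^2\}\pi_k(dh)$ is a positive multiple of the law of $\sigma^2s-\sigma Z$. The integral is therefore a positive multiple of

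$$E\,l(z-\sigma^2\tau s+\sigma\tau Z)-E\,l(\sigma\tau Z).$$

This is nonnegative by (3.1), applied in the span of $z$ and $\tau V_k$.

For the second assertion, realize $Z$ as the function equal to $k[W^0(j/k)-W^0((j-1)/k)]$ on $I_j$. Indeed, with Brownian motion in place of $W^0$ this formula gives a standard normal vector in the span of the indicators of the cells, and passing to the bridge projects that vector onto $V_k$. Then $\tau Z=W^0_k\circ F_0$, where $W^0_k$ is the polygon interpolating $W^0$ at the points $j/k$. Since $W^0$ has continuous paths, $\|\sigma\tau Z-W\|\to0$, and bounded convergence applies. QED

## 4. Likelihood Ratios Indexed by a Hilbert Space

Here the exponential in (3.2) is compared with a true likelihood ratio.

Let $X_1,\dots,X_n$ be independent with df $F_0$. Fix $k$ and an orthonormal basis $\{e_j\}$ of $V_k$, and put $S_n=n^{-1/2}\sum_{i,j}e_j(X_i)\,e_j$. This random element of $V_k$ satisfies

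$$(4.1)\quad \langle S_n,h\rangle=n^{-1/2}\sum_{i=1}^n h(X_i)\quad(h\in V_k),\qquad E|S_n|^2=k-1 .$$

For $g\in L^2(F_0)$ and $h\in V_k$ define

$$L_n(g)=\prod_{i=1}^n\big(1+n^{-1/2}g(X_i)\big),\qquad M_n(h)=\exp\{\langle S_n,h\rangle-\tfrac12|h|^2\}.$$

**Proposition 4.1.** *If $h\in V_k$, $h_n\in H$ and $|h_n-h|\to0$, then*

$$(4.2)\quad E\,L_n(h_n)^2\to e^{|h|^2},\qquad E\big(L_n(h_n)-M_n(h)\big)^2\to0 .$$

*Proof.* By independence,

$$(4.3)\quad E\,L_n(u)L_n(v)=\Big(1+n^{-1/2}\!\int(u+v)\,dF_0+n^{-1}\langle u,v\rangle\Big)^n .$$

By (4.1), $M_n(h)=L_n(g_n)$, where

$$g_n=n^{1/2}\big(\exp\{n^{-1/2}h-\tfrac1{2n}|h|^2\}-1\big)=h+\tfrac12n^{-1/2}(h^2-|h|^2)+O(n^{-1}).$$

The remainder is uniform because $h$ is bounded. Hence $|g_n-h|\to0$ and $\int g_n\,dF_0=O(n^{-1})$. So whenever $u,v\in\{h_n,g_n\}$, the right side of (4.3) is $(1+|h|^2/n+o(1/n))^n$, which tends to $e^{|h|^2}$. Expanding the square in (4.2) finishes the proof. QED

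## 5. The Asymptotic Minimax Theorem

Let $\mathscr C$ be a class of continuous df's. As in [11], $F_0\in\mathscr C$ is a *radial cluster point* of $\mathscr C$ if there are sets $H_1\subset H_2\subset\cdots$, with union dense in $H$, such that

(5.1) for $h\in H_n$ and $m\ge n$, the measure $(1+m^{-1/2}h)\,dF_0$ is a probability whose df lies in $\mathscr C$.

Let $\hat F_n$ be the continuous, piecewise linear version of the sample df.

**Proposition 5.1** (Millar). *Let $F_0$ be a radial cluster point of $\mathscr C$, and let $l$ be subconvex. Then*

$$(5.2)\quad \liminf_{n\to\infty}R_n\ge E\,l(W).$$

*If in addition*

$$(5.3)\quad \sup_{F\in\mathscr C}\rho_n(F,\hat F_n)\to E\,l(W),$$

*then $\hat F_n$ is asymptotically minimax in $\mathscr C$: its maximum risk and $R_n$ have the same limit.*

*Remark 1.* Condition (5.3) follows from hypothesis (5.4) of [11], which also requires the risk of $\hat F_n$ to be distribution free. The conclusion is written there as convergence of the ratio of the two risks to 1. This is the same statement when $0<E\,l(W)<\infty$. That proviso is tacit in [11], whose proof likewise ends with the equality of the two limits.

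*Remark 2.* As in Millar's definition of the minimax property, $l$ is subconvex on a space containing all the errors $n^{1/2}(y-F)$. The version in which the loss and the errors are confined to a closed subspace $B$ containing the paths of $W$ is included: put $l=\infty$ off $B$.

*Proof of Proposition 5.1.* Since $\hat F_n$ is a procedure, only (5.2) needs proof. By Proposition 2.1 and monotone convergence we may suppose that $l$ is bounded and Lipschitz, and then, by scaling, that $0\le l\le1$.

Let $c>\liminf R_n$. For infinitely many $n$ there is a procedure $b_n$ whose risk is at most $c$ throughout $\mathscr C$; consider only these $n$. Draw $X=(X_1,\dots,X_n)$ from $F_0^n$, draw $Y_n$ from $b_n(X,\cdot)$, and put $T_n=n^{1/2}(Y_n-F_0)$. Fix $k\ge2$ and $K>0$, let $A_n=\{|S_n|\le K\}$, and define

$$u_n(h)=E\Big\{1_{A_n}M_n(h)\big[l(T_n-\tau h)-r_k\big]\Big\},\qquad h\in V_k .$$

On $A_n$ we have $M_n(h)\le e^{K^2/2}$, so $|u_n|\le e^{K^2/2}$. Take $z=T_n$ and $s=S_n$ in (3.2), and integrate over $A_n$. By Fubini's theorem,

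$$(5.4)\quad \int u_n\,d\pi_k\ge0 .$$

Now fix $h\in V_k$. The distance from $h$ to $H_n$ decreases to 0, so for large $n$ there are $h_n\in H_n$ with $|h_n-h|\to0$. By (5.1), $G_n=F_0+n^{-1/2}\tau h_n$ lies in $\mathscr C$. The density of $G_n^n$ with respect to $F_0^n$ is $L_n=L_n(h_n)$. Therefore $L_n\ge0$, $EL_n=1$, and

$$(5.5)\quad E\big\{L_n\,l(T_n-\tau h_n)\big\}=\rho_n(G_n,b_n)\le c .$$

In $u_n(h)$, replace $M_n(h)$ by $L_n$, and then $\tau h$ by $\tau h_n$. The first change costs $o(1)$ by (4.2), and the second costs $o(1)$ because $l$ is Lipschitz. Hence

$$u_n(h)=E\Big\{1_{A_n}L_n\big[l(T_n-\tau h_n)-r_k\big]\Big\}+o(1)\le c-r_k+E\{1_{A_n^c}L_n\}+o(1).$$

The last expectation is at most 1. Since $P(A_n^c)\le k/K^2$ by (4.1), the Cauchy–Schwarz inequality shows that it is also at most $(k\,EL_n^2)^{1/2}/K$. Thus, by (4.2),

$$\limsup_n u_n(h)\le c-r_k+\min\{1,\;k^{1/2}e^{|h|^2/2}/K\}.$$

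This holds for every $h\in V_k$, and the $u_n$ are uniformly bounded. Fatou's lemma and (5.4) therefore give

$$r_k\le c+\int\min\{1,\;k^{1/2}e^{|h|^2/2}/K\}\,\pi_k(dh).$$

As $K\to\infty$ the integral tends to 0 by bounded convergence, so $r_k\le c$. Letting $k\to\infty$ yields $E\,l(W)\le c$. QED

## 6. Appendix

This section checks that the argument also covers the generalized procedures of [11, Sect. 2] and the variants in Remarks 1, 2 and 5 of [11, Sect. 5]. None of it is used above.

(a) *Generalized procedures.* Such a procedure is a positive bilinear form $b(\mu,\varphi)$, where $\mu$ is a finite signed measure on the sample space and $\varphi$ is a bounded continuous function on $D$. It satisfies $|b(\mu,\varphi)|\le\|\mu\|\,\|\varphi\|$, and $b(\mu,1)=\|\mu\|$ for $\mu\ge0$. The risk for a lower semicontinuous loss is the supremum of the risks for its bounded continuous minorants.

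In Sect. 5, read $E\{f(X)\varphi(Y_n)\}$ as $b_n(fF_0^n,\varphi)$. Only the appeal to Fubini's theorem needs comment. The statistic $S_n$ takes finitely many values $s$, and

$$u_n(h)=\sum_{|s|\le K}b_n\big(1_{\{S_n=s\}}F_0^n,\ \varphi_{s,h}\big),$$

where $\varphi_{s,h}(y)$ is the integrand of (3.2) at $z=n^{1/2}(y-F_0)$. Since $l$ is bounded and Lipschitz, $h\mapsto\varphi_{s,h}$ is bounded and continuous in supremum norm. Integration with respect to $\pi_k$ therefore commutes with each bounded linear functional $b_n(\mu,\cdot)$. Positivity and (3.2) give (5.4).

(b) *Perturbations close to $\mathscr C$.* The class enters the proof only through (5.5), where $c+o(1)$ would do in place of $c$. Let $\zeta^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$, and recall the standard bounds

$$\sup_A|F(A)-G(A)|\le\zeta(F,G),\qquad \zeta(F^n,G^n)\le n^{1/2}\zeta(F,G).$$

If $0\le l\le1$ has Lipschitz constant $\lambda$, they give

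$$|\rho_n(F,b)-\rho_n(G,b)|\le(1+\lambda)\,n^{1/2}\zeta(F,G).$$

So it suffices that, for each $k$ and $h\in V_k$, the df's $G_n$ of Sect. 5 lie within Hellinger distance $o(n^{-1/2})$ of $\mathscr C$. This includes the square root parametrization. Suppose $G_n'\in\mathscr C$ and $n^{1/2}(\sqrt{dG_n'}-\sqrt{dF_0})\to\frac12h\sqrt{dF_0}$ in mean square. Because $h$ is bounded, $G_n=F_0+n^{-1/2}\tau h$ is a df for large $n$ and has the same property. Hence $n^{1/2}\zeta(G_n,G_n')\to0$.

(c) *Losses depending on $n$ and $F$.* For finite $J\subset\bigcup H_n$, let $m(J)$ be the minimax risk, under a subconvex loss $l$, for estimating $\tau h$, $h\in J$, from the observation $W+\tau h$. Hypotheses (5.4a–c) of [11] state that the maximum risk of $\hat F_n$ tends to $E\,l(W)$, and that the limiting minimax risk is at least $m(J)$ for every such $J$. What remains to be shown is that $\sup_Jm(J)\ge E\,l(W)$.

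By the Cameron–Martin formula, the law of $W+\tau g$ has density $L(g)=\exp\{\xi(g)-\frac12|g|^2\}$ with respect to that of $W$. Here $\xi$ is a linear centred Gaussian process on $H$ with covariance $\langle\cdot,\cdot\rangle$. Use $L$ in place of both $L_n$ and $M_n$, and $\sum_j\xi(e_j)e_j$ in place of $S_n$. Then $E|S_n|^2=k-1$ as before, and (4.2) holds because $EL(u)L(v)=e^{\langle u,v\rangle}$. Choose finite sets $J_1\subset J_2\subset\cdots$ in $\bigcup H_n$ with dense union. The proof in Sect. 5, with $J_n$ for $H_n$ and with $T_n$ the decision itself, gives $\liminf m(J_n)\ge E\,l(W)$.
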